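# Adaptation over shrinking convex neighborhoods in the plane: attainable risks under local smoothness

Claude

*Autonomous unpublished manuscript*

A bounded function on the unit square is observed in Gaussian white noise. It is assumed to be Hölder smooth only on an unknown convex neighborhood of bounded eccentricity, and the squared error is averaged over that neighborhood. We determine, up to logarithmic factors, all the ways in which the maximum risk of one estimator can depend on the size of the neighborhood. Apart from the usual Hölder rate, the only constraint is one inequality linking pairs of sizes.

For neighborhoods of one given size $c$, the term $(nc^2)^{-4/5}$ must be added to the Hölder rate. No estimator attains the resulting rate at all sizes, and the loss is a power of $n$. The best exponent available at all sizes simultaneously is $3/4$. The upper bounds adapt to the smoothness index, given upper bounds on that index and on the Hölder constant.

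## 1. Introduction

Squared error averaged over a neighborhood is a measure of accuracy between pointwise and integrated loss. Cai and Low (2005) used it to formulate spatial adaptivity: one estimator should achieve the best rate on neighborhoods of every size and location. For Hölder classes on an interval they showed that block thresholding meets their benchmark within a factor $\log\log n$.

In that theory the function is smooth on its whole domain. Spatially adaptive procedures are mainly wanted when it is not, as in the image smoothing method of Polzehl and Spokoiny (2000). It is therefore natural to ask how much of the theory survives if smoothness is assumed only where the risk is measured.

For simple neighborhoods little is lost. In lattice regression, Chatterjee and Goswami (2022) obtain oracle inequalities on all regions at once. Their penalty is, up to logarithms, the number of rectangles in a partition of the region, so an unknown interval or axis-parallel rectangle costs only logarithmic factors. Related guarantees appear in multi-group learning; see Tosh and Hsu (2022) and Zhang, Hsu and Balakrishnan (2026). The bounds of Tosh and Hsu depend on the cardinality or the VC dimension of the family of regions, and both are infinite for convex sets. Another approach is to estimate the region first. For a planar convex set the rate in that problem is $n^{-2/3}$; see Korostelev and Tsybakov (1993) and Mammen and Tsybakov (1995).

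In this paper the neighborhoods are planar convex sets of bounded eccentricity, with no condition on the curvature of their boundaries. We observe

$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad x\in[0,1]^2,\tag{1}$$

where $W$ is a Brownian sheet and $|f|\le1$. The risk on a neighborhood $A$ is

$$R(\hat f,f;A)=\frac1{|A|}\,E_f\int_A(\hat f-f)^2 .$$

Write the maximum risk over neighborhoods of size $c$ as $Q(c)/(nc^2)$. In Section 2 it is shown that every estimator obeys, up to constants,

$$Q(c)\,Q(c')^2\ \ge\ n\,\min\Big\{c',\frac{c}{Q(c)}\Big\}^2\qquad\text{for all }c'\le c.\tag{2}$$

This holds even for functions that are constant on the neighborhood. In Section 3 every solution of (2) is attained, up to logarithmic factors and the addition of the Hölder rate. Section 4 draws the consequences. In particular, the full adaptivity sought by Cai and Low is impossible in this setting, by a power of $n$. Section 5 discusses the scope of the results, and Section 6 contains the proofs.

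## 2. The cost of an unknown neighborhood

### 2.1. Local parameter spaces

Let $D(x,s)$ be the closed disc with center $x$ and radius $s$. Fix $\lambda\ge2$ and let $n\ge64$. For $c\in I_n=[n^{-1/2},1/8]$, let $\mathcal A(c)$ consist of the compact convex sets $A\subset[0,1]^2$ such that

$$D(o,c)\subset A\subset D(o,\lambda c)\quad\text{for some }o .$$

Let $F(\alpha,M)$ be the class of functions on $[0,1]^2$ whose partial derivatives of order $\lceil\alpha\rceil-1$ are Hölder continuous with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $M$. The local class $F(\alpha,M;A)$ consists of all measurable $f$ with $|f|\le1$ that agree on $A$ with a member of $F(\alpha,M)$. Functions equal almost everywhere are identified. Put

$$R_\alpha(\hat f,c)=\sup_{A\in\mathcal A(c)}\ \sup_{f\in F(\alpha,M;A)}R(\hat f,f;A).$$

Let $R_*(\hat f,c)$ be the same supremum restricted to $\{0,1\}$-valued functions that are constant on $A$. Then $R_*\le R_\alpha$ for all $\alpha$ and $M$.

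### 2.2. A lower bound

Call a function $Q:I_n\to[1,\infty]$ *feasible* if (2) holds for all $c'\le c$ in $I_n$. Any function larger than a feasible one is feasible. The choice $c'=c$ gives

$$Q(c)\ge(nc^2)^{1/5}.\tag{3}$$

**THEOREM 1.** *For every estimator $\hat f$ based on (1), the function*

$$Q(c)=250\,\{1+nc^2R_*(\hat f,c)\}$$

*is feasible.*

The proof starts from a regular polygon on which $f=1$. A convex set may protrude through each side by a low triangle, too small to be located. To be accurate on all such sets, an estimator must stay close to one on a strip along most of the sides. It is then inaccurate on a square that rests on one of these sides, when there is no triangle there.

Only squares, of arbitrary orientation, are used at the size $c'$. The argument therefore also gives a penalty for superefficiency. Up to logarithms, an estimator with maximum risk $(nc^2)^{-1}$ over squares of size $c$ has maximum risk at least $(nc^2)^{-2/3}$ over $\mathcal A(c)$.

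## 3. Adaptive estimation

Many different convex sets may look like regions of smoothness. Two of them that overlap substantially must suggest nearly the same values of $f$. The difficulty is to settle the disagreements between sets with small overlap without taking too much from any one set.

### 3.1. Trimming convex sets

A convex polygon $A$ has *scale* $c$ if $D(o,c/8)\subset A\subset D(o,2\lambda c)$ for some $o$.

**PROPOSITION 1.** *Let $\mathcal P$ and $\mathcal P'$ be finite families of convex polygons of scales $c$ and $c'\le c$. Suppose that $v>0$ and $q,q'\ge1$ satisfy*

$$v\,q'^5\ge c'^2,\qquad v\,qq'^2\ge\min(c',c/q)^2.\tag{4}$$

*Then there are Borel sets $A^\circ\subset A$ for $A\in\mathcal P$ and $B^\circ\subset B$ for $B\in\mathcal P'$ with the following properties.*

(i) *$|A\setminus A^\circ|\le Cvq\{1+\log(c/c')\}$ and $|B\setminus B^\circ|\le Cvq'$, where $C$ depends only on $\lambda$.*

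(ii) *If $x\in A^\circ\cap B^\circ$, some $G\in\mathcal P\cup\mathcal P'$ contains $x$ and satisfies $|A\cap G|>v$ and $|B\cap G|>v$.*

The bounds depend neither on the number of polygons nor on their numbers of vertices.

### 3.2. The estimator

Fix $M>0$, an integer $r\ge1$ and a finite feasible $Q$. Put $L=\lceil\log n\rceil$ and $\varepsilon=L/n$. Split $I_n$ into $O(L)$ intervals whose endpoints have ratio at most 2. In the $j$th interval choose $c_j$ such that $Q(c_j)$ is at most twice the infimum of $Q$ there.

A *grid polygon* is a nondegenerate convex polygon with vertices in $n^{-2}\mathbb Z^2\cap[0,1]^2$. For a grid triangle $S$, let $\Pi_S$ be the $L^2$ projection onto the polynomials of degree at most $r$ restricted to $S$. Let $y_S$ be the empirical version of $\Pi_Sf$, with its coefficients in an orthonormal basis rounded to multiples of $n^{-1/2}$. There are at most $(n^2+1)^6$ grid triangles. Hence, for some $C_0=C_0(r)$, the event

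$$\|y_S-\Pi_Sf\|_2^2\le C_0\varepsilon\quad\text{for all }S\tag{5}$$

has probability at least $1-1/n$. The estimator uses only the $y_S$. They take countably many values, so the choices made below raise no question of measurability.

By Taylor's theorem there is $M_0=M_0(r,M)$ with the following property. For $\alpha\le r$, each member of $F(\alpha,M)$ is within $M_0\ell^\alpha$ of a polynomial of degree at most $r$ on any disc of radius $\ell$ centered in the square. Put $\kappa=1/(32\lambda)$, and let $C_1\ge2$ be the constant in Lemma 4 below. The construction has four steps.

1. Consider triples $(P,j,a)$, where $P$ is a grid polygon with $D(o,c_j/4)\subset P\subset D(o,2\lambda c_j)$ for some $o$, and $a\in\{1/L,2/L,\dots,r\}$. A *fit* for the triple is a Borel function $g:P\to[-1,1]$ such that:
   - $\|y_S-\Pi_Sg\|_2^2\le C_0\varepsilon$ for every grid triangle $S\subset P$;
   - for all $x\in P$ and $0<\ell\le1$, $g$ is within $M_0\ell^a$ of a polynomial of degree at most $r$ on $P\cap D(x,\ell)$.

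   Keep the triples that have a fit, and choose one fit for each.

2. For $i=1,\dots,\lceil\log_2n\rceil$ put $\Delta_i=2^{-i}$ and
$$v=4C_1^2\varepsilon/\Delta_i^2,\qquad \ell_a=\{\Delta_i/(2C_1)\}^{1/a},\qquad b_a=v/(\kappa\ell_a).$$
At stage $i$ use only the triples with $b_a\le\min(\ell_a,c_j/8)$. Replace $P$ by the polygon $P^-$ of its points at distance at least $b_a$ from $\partial P$. This polygon has scale $c_j$.

3. Group these polygons into families according to $j$. Apply Proposition 1 to every pair of families, including each family paired with itself, with $q,q'$ the corresponding values of $Q$. Condition (4) holds by (2), (3) and $v\ge1/n$. The *core* of a triple is the part of $P^-$ that survives all these applications. Let $p_i(x)$ be the value at $x$ of the chosen fit of the first triple whose core contains $x$, and zero if there is none.

4. With $p_0=0$ and $[z]_b=\max\{-b,\min(z,b)\}$, set
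$$\hat f=\sum_i\,[\,p_i-p_{i-1}\,]_{6\Delta_i}.\tag{6}$$

The residual constraints in Step 1 are of the kind used by Nemirovski (1985) and Davies and Kovac (2001).

**THEOREM 2.** *Let $Q$ be finite and feasible. The estimator (6) satisfies, for all $0<\alpha\le r$ and all $c\in I_n$,*

$$R_\alpha(\hat f,c)\le C\Big\{\Big(\frac{\log n}{n}\Big)^{\alpha/(\alpha+1)}+(\log n)^4\,\frac{Q(c)}{nc^2}\Big\},\tag{7}$$

*where $C$ depends only on $\alpha,r,M$ and $\lambda$.*

For a single size the two theorems give the minimax rate.

**COROLLARY 1.** *For all $\alpha,M>0$ there is $C=C(\alpha,M,\lambda)$ such that, for $c\in I_n$,*

$$C^{-1}\big\{n^{-\alpha/(\alpha+1)}+(nc^2)^{-4/5}\big\}\le\inf_{\hat f}R_\alpha(\hat f,c)\le C(\log n)^4\big\{n^{-\alpha/(\alpha+1)}+(nc^2)^{-4/5}\big\}.$$

When $A$ is known, the second term is $(nc^2)^{-1}$ up to a logarithm; see the remark after Lemma 4. For $\alpha>4$, ignorance of the neighborhood thus costs a power of $n$ even when its size does not shrink.

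## 4. Adaptation over smoothness and size

The preceding results describe all attainable risks. Up to logarithmic factors, a function $Q\ge1$ bounds $nc^2R_\alpha(\hat f,c)$ on $I_n$ for some estimator if and only if it is feasible and $Q(c)\ge c^2n^{1/(\alpha+1)}$. For $\alpha\ge4$ the last condition follows from (3).

The function $(nc^2)^{1/5}$ is not feasible for large $n$. The next result shows what optimality at one size costs at another.

**COROLLARY 2.** *Let $c\in I_n$ and $c'=c\,(nc^2)^{-1/5}$. If $R_*(\hat f,c)\le H(nc^2)^{-4/5}$ with $H\ge1$, then*

$$R_*(\hat f,c')\ge C^{-1}H^{-3/2}(nc'^2)^{-2/3}-(nc'^2)^{-1},$$

*where $C$ is an absolute constant.*

Given any $\alpha>0$, take $nc^2=n^\gamma$ with $0<\gamma<\alpha/(\alpha+1)$. The Hölder term is then negligible at both sizes. An estimator within logarithmic factors of the minimax risk at size $c$ misses it at size $c'$ by at least $n^{2\gamma/25}$, up to logarithms. Full adaptation therefore fails for every smoothness, even when the smoothness is known.

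The loss can be spread over the sizes, and the best common exponent is as follows.

**COROLLARY 3.** (i) *Given $r$, $M$ and $\lambda$, one estimator satisfies, for all $0<\alpha\le r$ and $c\in I_n$,*

$$R_\alpha(\hat f,c)\le C\big\{(\log n/n)^{\alpha/(\alpha+1)}+(\log n)^4(nc^2)^{-3/4}\big\}.$$

(ii) *Let $c\in I_n$ and $c'=c\,(nc^2)^{-1/4}$. If $nc^2$ exceeds an absolute constant, then every estimator satisfies*

$$\max\big\{(nc^2)^{3/4}R_*(\hat f,c),\ (nc'^2)^{3/4}R_*(\hat f,c')\big\}\ge1/500.$$

## 5. Discussion

Under global Hölder smoothness, the costs of adaptation found by Cai and Low are logarithmic. Under local smoothness on planar convex neighborhoods they are polynomial, and they arise from competition between neighborhoods. A single size allows the exponent $4/5$, and all sizes together allow $3/4$. Insisting on $4/5$ at one size limits a smaller size to $2/3$, the exponent of convex set estimation.

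The logarithmic factors in (7) are not claimed to be sharp, and the estimator involves an exhaustive search. The proof of Proposition 1 uses both planarity and the bound on eccentricity. We have not determined the attainable risks in higher dimensions or for arbitrarily thin sets.

## 6. Proofs

Throughout, $C$ is a constant that may change between occurrences. In Lemmas 1–3 and Proposition 1 it depends only on $\lambda$, and all the sets constructed there are semialgebraic. We often use the following fact: a planar convex set containing a segment of length $w$ and a disc of radius $s$ has area at least $sw$.

### 6.1. Preparatory results

**LEMMA 1.** *Let $A$ have scale $c$.*

(i) *If $x\in A$ and $0<t\le4\lambda c$, then $A\cap D(x,t)$ contains a disc of radius $\kappa t$.*

(ii) *Two points of $\partial A$ at distance $s$ are joined by a boundary arc of length at most $Cs$.*

(iii) *There is a finite set $\mathcal E$ of unit vectors, depending only on $\lambda$, such that each $x\in A$ has some $e\in\mathcal E$ with $D(x+se,\kappa s)\subset A$ for $0\le s\le c/32$.*

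**PROOF.** For (i), contract $A$ toward $x$ by the factor $t/(4\lambda c)$. For (ii), radial projection from $o$ is a bi-Lipschitz map of $\partial A$ onto $\partial D(o,c/8)$, with constants depending only on $\lambda$. For (iii), let $\mathcal E$ be a $\kappa$-net of the unit circle. If $|x-o|\le c/16$, any $e$ will do. Otherwise let $e_0$ point from $x$ to $o$. Convexity gives $D(x+se_0,2\kappa s)\subset A$, and we take $e$ within $\kappa$ of $e_0$. □

Let $h_A$ be the signed distance to $\partial A$, positive inside $A$. It satisfies

$$h_A(x)=\min_{|\nu|=1}\ \max_{y\in A}\,\langle y-x,\nu\rangle,\tag{8}$$

and the minimum is attained by an outward normal at a boundary point nearest to $x$. For interior $x$, let $\nu_A(x)$ be the outward normal of a nearest edge, with ties broken in a fixed order.

Fix $v>0$ and put $K=2/\kappa$. For real $k\ge1$ define

$$t_k=K\sqrt{v/k},\qquad w_k=K\sqrt{vk}.$$

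We say that $A$ *covers $x$ at level $k$ in direction $\nu$* if

$$\{y\in D(x,w_k):\langle y-x,\nu\rangle\le t_k\}\subset A .$$

The *cap* of a convex polygon $B$ in direction $\nu$ is the set of $x\in B$ for which $\{y\in B:\langle y-x,\nu\rangle\le0\}$ has area at most $v$. A cap has area at most $v$. Removing small caps is a standard device in convex geometry; see Bárány and Larman (1988).

**LEMMA 2.** *Let $B$ have scale $c'\ge t_k$. Suppose that $A$ covers $x\in B$ at level $k$ in direction $\nu$, and that $|A\cap B|\le v$. Then $x$ lies in the cap of $B$ in every direction $\bar\nu$ with $|\bar\nu-\nu|\le1/k$.*

**PROOF.** Let $V=\{y\in B\cap D(x,w_k):\langle y-x,\nu\rangle\le t_k\}$. This convex set lies in $A\cap B$, so $|V|\le v$. It contains $x$ and, by Lemma 1(i), a disc of radius $\kappa t_k$. Since $\kappa t_kw_k>v$, it has no point at distance $w_k$ from $x$.

Let $V'=\{y\in B:\langle y-x,\bar\nu\rangle\le0\}$. Since $w_k/k=t_k$, we have $V'\cap D(x,w_k)\subset V$. Thus $V'$ has no point at distance $w_k$ from $x$ either. It is convex and contains $x$, so $V'\subset V$. □

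Put $W_k=2w_k/\kappa$. An interior point $x$ of $A$ is *$k$-regular* in $A$ if

$$\{y\in D(x,W_k):\langle y-x,\nu_A(x)\rangle\le h_A(x)/2\}\subset A.\tag{9}$$

The first part of the next lemma is related to Holditch's theorem on sliding chords.

**LEMMA 3.** *Let $\mathcal P$ be a finite family of polygons of scale $c$.*

(i) *The points of $A\in\mathcal P$ that are not $k$-regular have area at most $Cvk$.*

(ii) *Let $T$ be a square of side $\sigma\le c/64$, let $1\le l\le k$, and let $\mathcal N$ be a finite union of arcs of directions. Let $U_T(l,\mathcal N)$ be the set of $x\in T$ such that*

- *$x$ is $k$-regular in some $A\in\mathcal P$ with $\nu_A(x)\in\mathcal N$, and*
- *no member of $\mathcal P$ covers $x$ at level $l$ in a direction from $\mathcal N$.*

*Then $|U_T(l,\mathcal N)|\le C\sigma t_l$.*

**PROOF.** (i) Points with $h_A\ge W_k$ are regular. Parametrize $\partial A$ by arclength as $\gamma(s)$. Any other interior point is $x=\gamma(s)-h\nu$, where $h=h_A(x)<W_k$ and $\nu=\nu_A(x)$.

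By Lemma 1(ii), every boundary point $z\in D(x,W_k)$ is within arclength $\ell=CW_k$ of $\gamma(s)$. Let $\mu(s)$ be the sum of the exterior angles within that arclength. Then $\langle z-x,\nu\rangle\ge h-\ell\mu(s)$. If $h>2\ell\mu(s)$, the convex set in (9) contains $x$ and misses $\partial A$, so $x$ is regular. The remaining points have area at most $\int2\ell\mu(s)\,ds\le8\pi\ell^2\le Cvk$.

(ii) Let $x\in U_T(l,\mathcal N)$, take $A$ as in the definition, and put $\nu=\nu_A(x)$. Since $A$ does not cover $x$ in direction $\nu$, (9) gives $h_A(x)<2t_l$. Take $e$ from Lemma 1(iii), and let $3t_l/\kappa\le s\le c/32$. By (8),

$$\kappa s\le h_A(x+se)\le2t_l-\langle se,\nu\rangle ,$$

so $\langle se,\nu\rangle\le-t_l$.

It follows that $A$ covers $x+se$ at level $l$ in direction $\nu$. For $s\le w_l/\kappa$ this is a consequence of (9). For larger $s$ the whole disc $D(x+se,w_l)$ lies in $A$. Hence $x+se\notin U_T(l,\mathcal N)$.

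Since $T$ has diameter less than $c/32$, the points of $U_T(l,\mathcal N)$ associated with a given $e$ meet each line parallel to $e$ in a set of diameter at most $3t_l/\kappa$. Integrate over these lines and sum over $\mathcal E$. □

**LEMMA 4.** *Let $g$ and $g'$ be fits for $(P,j,a)$ and $(P',j',a')$, where $a\le a'$. Let $x\in P\cap P'$, $0<\ell\le1$ and $V=P\cap P'\cap D(x,\ell)$. If $n$ exceeds an absolute constant, then*

$$|g(x)-g'(x)|\le C_1\big\{\ell^a+(\varepsilon/|V|)^{1/2}\big\},$$

*where $C_1\ge2$ depends only on $r$ and $M$.*

**PROOF.** We may assume $|V|\ge1/n$. By John's theorem, $V$ lies between an ellipse and its dilate by 2. The semiaxes of this ellipse are at least $1/(Cn)$. In affine coordinates that make it the unit disc, take a concentric equilateral triangle of circumradius $1/2$ and move its vertices to the grid. They move by $O(1/n)$ in these coordinates. We obtain a grid triangle $S\subset V$, a fixed dilate of which contains $V$.

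By equivalence of norms and affine invariance, every polynomial $\pi$ of degree at most $r$ satisfies

$$\sup_V|\pi|\le C|V|^{-1/2}\|\pi\|_{L^2(S)}.$$

Choose $\pi$ within $2M_0\ell^a$ of $g-g'$ on $V$. Since $\|\Pi_S(g-g')\|_2\le2\sqrt{C_0\varepsilon}$, we have $\|\pi\|_{L^2(S)}\le2\sqrt{C_0\varepsilon}+2M_0\ell^a|V|^{1/2}$, and the lemma follows. □

If $A\in\mathcal A(c)$ is known, one can use a fit with the largest possible $a$ on the convex hull of the grid points of $A$. Lemma 4 with $\ell=\min(c,\varepsilon^{1/(2\alpha+2)})$ bounds its risk by $C\{\varepsilon^{\alpha/(\alpha+1)}+\varepsilon/c^2\}$.

### 6.2. Proofs of the main results

**PROOF OF THEOREM 1.** Fix $c'\le c$ and put

$$q=1+13nc^2R_*(\hat f,c),\qquad q'=1+13nc'^2R_*(\hat f,c').$$

We may assume that both are finite. Set

$$m=\lceil8q\rceil,\qquad \ell=\min(c',c/m),\qquad w=\sqrt{4m/n},\qquad J=\lfloor\ell/w\rfloor .$$

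We show that $J\le8q'$. For this we may assume $J\ge1$.

Let $P_0$ be a regular $m$-gon of inradius $3c/2$, centered at the center $o$ of the unit square. For its $i$th side use coordinates $(u_i,z_i)$, where $u_i$ runs along the side from its midpoint and $z_i$ is the outward height. Choose $J$ intervals $[s_j-w,s_j+w]\subset[-\ell,\ell]$ with disjoint interiors. Define wedges and triangles by

$$V_{ij}=\Big\{z_i\le\frac{w-|u_i-s_j|}{4m}\Big\},\qquad S_{ij}=V_{ij}\cap\{z_i>0\}.$$

Each triangle has area $w^2/(4m)=1/n$.

Let $i'\ne i$, and let $\varphi\in[2\pi/m,\pi]$ be the angle between the normals of the two sides. On $S_{ij}$ we have $|u_i|\le c\varphi/(2\pi)$ and $0<z_i\le c\varphi^2/(16\pi^2)$. Since $1-\cos\varphi\ge2\varphi^2/\pi^2$, it follows that on $S_{ij}$

$$z_{i'}\le-\tfrac32c(1-\cos\varphi)+z_i+\varphi|u_i|\le-\frac{c\varphi^2}{8},
\qquad
\frac{|u_{i'}-s_{j'}|}{4m}\le\frac{3c\varphi}{4m}\le\frac{c\varphi^2}8 .$$

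Therefore

$$S_{ij}\subset V_{i'j'}\cap\{z_{i'}<0\}\qquad\text{for all }i'\ne i\text{ and all }j,j'.\tag{10}$$

For $\omega\in\{1,\dots,J\}^m$, let $f_\omega$ be the indicator of $P_0\cup\bigcup_iS_{i\omega_i}$, and put $A_\omega=\bigcap_iV_{i\omega_i}$. A point of $A_\omega$ outside $P_0$ has some $z_i>0$ and so lies in $S_{i\omega_i}$. Thus $f_\omega=1$ on $A_\omega$. By (10), $A_\omega$ contains the $m$ disjoint triangles $S_{i\omega_i}$. Also $D(o,c)\subset A_\omega\subset D(o,2c)$, so $A_\omega\in\mathcal A(c)$ and $|A_\omega|\le13c^2$.

Let $f_\omega^i$ be $f_\omega$ with the $i$th triangle removed. It does not depend on $\omega_i$. By (10) it vanishes almost everywhere on the square

$$B_i=\{|u_i|\le c',\ 0\le z_i\le2c'\}\in\mathcal A(c'),$$

which contains all of $S_{i1},\dots,S_{iJ}$.

Since $n\|f_\omega-f_\omega^i\|_2^2=1$, the two laws of the data have affinity $2\Phi(-1/2)>1/2$. As $\hat f^2+(\hat f-1)^2\ge1/2$, we obtain

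$$E_{f_\omega^i}\int_{S_{i\omega_i}}\hat f^2+E_{f_\omega}\int_{S_{i\omega_i}}(\hat f-1)^2\ge\frac1{4n}.$$

Average over $i$ and $\omega$. The sum of the first term over $\omega_i$ is at most the expected integrated loss on $B_i$, which is at most $q'/n$. The sum of the second term over $i$ is at most the expected integrated loss on $A_\omega$, which is at most $q/n$. Hence $q'/J+q/m\ge1/4$, and $J\le8q'$.

Now $\ell/w\le J+1\le9q'$ and $m\le9q$. Consequently

$$n\min\{c',c/(18q)\}^2\le n\ell^2\le324\,mq'^2\le(18q)(18q')^2 .$$

Since $18\cdot13<250$, the theorem follows. □

**PROOF OF PROPOSITION 1.** Put $N'=c'^2/v$. If $K^2q'>N'$, take every $B^\circ$ empty and $A^\circ=A$. We may therefore assume that $w_{q'}\le c'$, and in particular that $t_l\le c'$ for all $l\ge1$. Set

$$k=\min\{q,\max(q',N'/q'^2)\},\qquad k'=\min(k,q').$$

Below, "regular" means $k$-regular, and Lemma 3 is applied to the family $\mathcal P$. Partition the plane into square tiles $T$ of side $c'/64$. Let $\mathbb S$ be the set of all directions and put $U=\bigcup_TU_T(k',\mathbb S)$. No member of $\mathcal P$ covers a point of $U$ at level $k'$. Hence

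$$0\le h_A<w_{k'}\le c'\quad\text{on }A\cap U,\qquad A\in\mathcal P,\tag{11}$$

and $A\cap U$ meets at most $Cc/c'$ tiles.

*Step 1: preferred directions.* If $k\le q'$, put $\mathcal N_T=\mathbb S$ for every tile.

If $k>q'$, put $\theta=q'/k$. For each $A\in\mathcal P$, mark the vertices that are extreme in one of $\lceil2\pi/\theta\rceil$ equally spaced directions. There are at most $C/\theta$ marks. Along a boundary arc without marks, the outward normals differ by at most $\theta$. Let $\rho_A(x)$ be the distance from $x$ to the marks of $A$.

For each tile $T$ and each quadrant of directions, consider the pairs $(A',y)$ such that $y\in U\cap T$ is regular in $A'\in\mathcal P$ and $\nu_{A'}(y)$ lies in that quadrant. If there are any, choose a *reference pair* for which $\rho_{A'}(y)$ is at least half the supremum. Let $\mathcal N_T$ consist of the directions within angle $K_1\theta$ of one of the at most four reference normals. The large constant $K_1$ is chosen in Step 2.

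Call $T$ *exceptional* for $A$ if it contains a point $x\in U$, regular in $A$, with $\nu_A(x)\notin\mathcal N_T$. If $k\le q'$ there are no exceptional tiles.

*Step 2: the number of exceptional tiles.* Let $k>q'$. We show that each $A\in\mathcal P$ has at most

$$C\theta^{-1}\{1+\log(c/c')\}\tag{12}$$

exceptional tiles. Here $k'=q'$ and $k\le N'/q'^2$. Since $N'\le q'^5$, we have $k^2\le N'q'$, and so $t_{q'}\le Kc'/k\le K\theta c'$.

There are constants $\eta>0$ and $C_2\ge2/\eta$ with the following property. Suppose that $\rho\ge C_2c'$, that $x\in U$ is interior to $A\in\mathcal P$, and that $\rho_A(x)\ge\rho/2$. Then

$$|h_A(z)-h_A(z')+\langle z-z',\nu_A(x)\rangle|\le\theta|z-z'|,\qquad z,z'\in D(x,2\eta\rho),\tag{13}$$

$$h_A(z)\le C\theta c',\qquad z\in U\cap D(x,\eta\rho).\tag{14}$$

Indeed, by (11), the boundary points nearest to points of $D(x,2\eta\rho)$ lie within $4\eta\rho+c'$ of $x$. By Lemma 1(ii) they lie on one unmarked arc if $\eta$ is small and $C_2$ is large. Applying (8) at $z$ and at $z'$ gives (13). If $z\in D(x,\eta\rho)$ and $h_A(z)\ge t_{q'}+\theta w_{q'}$, then (13) shows that $A$ covers $z$ at level $q'$, so $z\notin U$. This proves (14).

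Choose one witness $x$ in each exceptional tile of $A$. At most $C/\theta$ witnesses have $\rho_A<C_2c'$. Divide the others into at most $C\{1+\log(c/c')\}$ classes of the form $\rho\le\rho_A<2\rho$, with $\rho\ge C_2c'$. Each class is covered by $C/\theta$ discs of diameter $\eta\rho/2$. It suffices to show that such a disc contains a bounded number of witnesses of the class.

Let $x,x'$ be two of them with $s=|x'-x|\ge20c'$, and put $\nu=\nu_A(x)$. Let $(A',y)$ be the reference pair for the tile of $x$ and the quadrant of $\nu$, and put $\nu'=\nu_{A'}(y)$. Then $\rho_{A'}(y)\ge\rho/2$ and $|x-y|\le c'$. Thus (13) and (14) apply to both $(A,x)$ and $(A',y)$ at the points $x,x',y$. Write

$$\nu'=\nu\cos\psi-e\sin\psi,\qquad e\perp\nu,\quad|e|=1,\quad K_1\theta<\psi\le\pi/2 .$$

Both $h_A(x)$ and $h_A(x')$ lie in $[0,C\theta c']$, so (13) gives

$$|\langle x'-x,\nu\rangle|\le C\theta s\le Cs/K_1.\tag{15}$$

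By (14), the function $h_{A'}-h_A$ is at least $-C\theta c'$ at $y$ and at most $C\theta c'$ at $x'$. Hence (13) gives $\langle x'-y,\nu-\nu'\rangle\le C\theta s$. Together with (15) and $|\nu-\nu'|\le\psi$, this yields

$$\langle x'-x,e\rangle\le\frac{C\theta s+\psi c'}{\sin\psi}\le\frac{Cs}{K_1}+\frac s{10}.\tag{16}$$

The constants in (15) and (16) do not depend on $K_1$. For large $K_1$ these inequalities force $x'-x$ to make an angle of less than $10^\circ$ with $-e$.

The vector $e$ depends on $x$ but not on $x'$. Three witnesses in the disc at mutual distances at least $20c'$ would therefore form a triangle with all angles less than $20^\circ$, which is impossible. Since the witnesses lie in distinct tiles, their number in the disc is bounded, and (12) follows.

*Step 3: selection of small polygons.* In each tile consider the set $V=U_T(k,\mathcal N_T)$. If $k>q'$, consider also $V=U\cap T$. By Lemma 3(ii),

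$$|V|\le C_3v\sqrt{N'/l},$$

with $l=k$ for the first set and $l=q'$ for the second.

For each of these sets, select members of $\mathcal P'$ one at a time, as long as some member contains more than $C_3vq'$ of the area of $V$ outside those already selected. This greedy step resembles the decision lists of Tosh and Hsu (2022). Call the results the first and second lists of $T$. The length of each list is strictly less than $\sqrt{N'/l}/q'$. In particular, by (4), the second list has length at most $q'$.

If $kq'^2\ge N'$, the first list is empty. Otherwise $k=q$, and (4) forces $q^3q'^2\ge c^2/v$. The first list then has length at most $qc'/c$. Its length is also at most $q'$: this is immediate if $q\le q'$, and follows from $N'\le q'^5$ if $q>q'$.

*Step 4: deletions.* From $A\in\mathcal P$ delete:

- the points that are not regular;
- each intersection $A\cap G$ of area at most $v$, where $G$ is in the first list of a tile meeting $A\cap U$;
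- each intersection $A\cap G$ of area at most $v$, where $G$ is in the second list of a tile exceptional for $A$.

By Lemma 3(i), (11), (12) and Step 3, the deleted area is at most

$$Cvk+C\frac c{c'}\cdot\frac{qc'}c\,v+C\frac k{q'}\{1+\log(c/c')\}\,q'v\le Cvq\{1+\log(c/c')\}.$$

From $B\in\mathcal P'$ delete its caps in the directions of a smallest $1/k'$-net of $\mathbb S$. For each of the boundedly many tiles $T$ meeting $B$, delete also:

- its caps in the directions of a smallest $1/k$-net of $\mathcal N_T$;
- its points in either set $V$ that lie in no member of the corresponding list;
- each intersection $B\cap G$ of area at most $v$, where $G$ is in either list.

Each net and each list has at most $Cq'$ elements. With the stopping rule of Step 3, this bounds the deleted area by $Cvq'$. Thus (i) holds.

*Step 5: verification of (ii).* Let $x\in A^\circ\cap B^\circ$ lie in the tile $T$. Then $x$ is regular in $A$.

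Suppose first that $x\notin U$, or that $\nu_A(x)\in\mathcal N_T$ and $x\notin U_T(k,\mathcal N_T)$. Then some $G\in\mathcal P$ covers $x$, either at level $l=k'$, or at level $l=k$ in a direction from $\mathcal N_T$. By Lemma 2 and the deletion of caps, $|B\cap G|>v$. Moreover, $A$ contains half of $D(x,w_l)$, while the area of $G\cap D(x,w_l)$ exceeds half that of the disc by at least $t_lw_l$. Hence $|A\cap G|\ge t_lw_l>v$.

In the remaining cases $x\in U$, and either $x\in U_T(k,\mathcal N_T)$ or $T$ is exceptional for $A$. Since $x\in B^\circ$, it lies in a member $G$ of the first or the second list, respectively. Neither $A\cap G$ nor $B\cap G$ was deleted, so both have area greater than $v$. □

**PROOF OF THEOREM 2.** Since $|\hat f|\le6$, we may assume that $n$ is large and work on the event (5).

We first show that large overlaps force agreement. Let $g,g'$ be any fits for two triples $(P,j,a)$ and $(P',j',a')$ used at stage $i$. We claim that

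$$|P^-\cap P'^-|>v\quad\Longrightarrow\quad|g-g'|\le\Delta_i\ \text{ on }P^-\cap P'^-.\tag{17}$$

Suppose that $a\le a'$, take $x\in P^-\cap P'^-$, and let $V=P\cap P'\cap D(x,\ell_a)$. By Lemma 4 it suffices to show that $|V|\ge v$. This is clear if $P\cap P'\subset D(x,\ell_a)$. Otherwise $V$ contains a segment of length $\ell_a$, so $b_a\le\ell_a\le\operatorname{diam}P'$. Since $D(x,b_a)\subset P$, Lemma 1(i) applied to $P'$ shows that $V$ contains a disc of radius $\kappa b_a$. Thus $|V|\ge\kappa b_a\ell_a=v$.

Now let $A\in\mathcal A(c)$ and $f\in F(\alpha,M;A)$. Let $P$ be the convex hull of the grid points of $A$. It contains all points of $A$ at distance at least $2n^{-2}$ from $\partial A$, so $|A\setminus P|\le Cn^{-2}$. Let $j$ index the interval containing $c$, and put $a=\lfloor\alpha L\rfloor/L$. Then $f$ is a fit for $(P,j,a)$.

Put

$$\tau=C_4\big\{\varepsilon^{\alpha/(2\alpha+2)}+\sqrt\varepsilon/c\big\}.$$

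Since $\alpha-a\le1/L$, replacing $\alpha$ by $a$ changes $\tau$ by a bounded factor. If $C_4$ is large, every stage with $\Delta_i\ge\tau$ therefore satisfies

$$16v/\kappa\le\min(\ell_a,c)^2,\tag{18}$$

and so uses the triple $(P,j,a)$. At such a stage, Proposition 1(ii) and two applications of (17) give $|p_i-f|\le2\Delta_i$ on the core of this triple.

Let $E_i$ be the complement of the core in $P$. Passing to $P^-$ removes area at most $Ccb_a$. The triple then takes part in $O(L)$ applications of Proposition 1, and $Q(c_j)\le2Q(c)$. Hence

$$\Delta_i^2|E_i|\le C\varepsilon\{c/\ell_a+L^2Q(c)\}.\tag{19}$$

Suppose that $|p_l(x)-f(x)|\le2\Delta_l$ for all $l\le i$, where $\Delta_0=1$. Then none of the first $i$ terms of (6) is truncated, and their sum is $p_i(x)$. The remaining terms add at most $6\Delta_i$, so $|\hat f(x)-f(x)|\le8\Delta_i$. Considering the first stage at which this condition fails, we get

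$$(\hat f-f)^2\le C\tau^2+C\sum_{i:\,\Delta_i\ge\tau}\Delta_i^2\,1_{E_i}\qquad\text{on }P .$$

The terms $\varepsilon c/\ell_a$ in (19) grow geometrically in $i$, with ratio at least $2^{1/r}$. At the last stage with $\Delta_i\ge\tau$, (18) gives $\ell_a\ge\sqrt v\ge\sqrt\varepsilon/\tau$. Their sum is therefore at most $Cc\tau\sqrt\varepsilon\le Cc^2\tau^2$. Since there are $O(L)$ stages,

$$\int_A(\hat f-f)^2\le C\{c^2\tau^2+L^3\varepsilon\,Q(c)\}.$$

Dividing by $|A|\ge\pi c^2$ gives (7). □

**PROOF OF THE COROLLARIES.** Write $N=nc^2$ and $N'=nc'^2$.

For the upper bound in Corollary 1, put $Q(c)=N^{1/5}$ at the given size and $Q(s)=ns^2$ at every other size $s$. This function is feasible, and Theorem 2 applies with $r=\lceil\alpha\rceil$.

For the lower bound, Theorem 1 and (3) give $R_*\ge N^{-4/5}/500$ for large $N$. Comparing $f=0$ with $f=(n|A|)^{-1/2}1_A$ gives $R_\alpha\ge1/(CN)$. This covers bounded $N$, and it also gives the term $n^{-\alpha/(\alpha+1)}$ when $c\le n^{-1/(2\alpha+2)}$. For larger $c$ that term is the standard bound from a hypercube of bumps of width $n^{-1/(2\alpha+2)}$ in a fixed disc of radius $c$; see Tsybakov (2009), Chapter 2.

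In Corollary 2, the function $Q$ of Theorem 1 satisfies $Q(c)\le500HN^{1/5}$. Then (2) gives $Q(c')^2\ge N^{2/5}/(500H)^3$. Since $N'=N^{3/5}$, the assertion follows.

For Corollary 3(i), take $Q(c)=N^{1/4}$. Condition (2) becomes $N^{1/4}N'^{1/2}\ge\min(N',N^{1/2})$. This holds because the left side is the geometric mean of the two numbers on the right.

For (ii), let $Q$ be as in Theorem 1 and note that $N'=N^{1/2}$. If $Q(c)<N^{1/4}$, then $c/Q(c)>c'$, and (2) gives $Q(c')^2\ge N'/N^{1/4}=N'^{1/2}$. Thus $Q(c)\ge N^{1/4}$ or $Q(c')\ge N'^{1/4}$, which proves the claim once $N'^{1/4}\ge500$. □

## References

Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* **35** 274–291.

Cai, T. T. and Low, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: Superefficiency and adaptation. *Ann. Statist.* **33** 184–213.

Chatterjee, S. and Goswami, S. (2022). Spatially adaptive online prediction of piecewise regular functions. arXiv:2203.16587.

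Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.* **29** 1–65.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Springer, New York.

Mammen, E. and Tsybakov, A. B. (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* **23** 502–524.

Nemirovski, A. S. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23** 1–11.

Polzehl, J. and Spokoiny, V. G. (2000). Adaptive weights smoothing with applications to image restoration. *J. R. Stat. Soc. Ser. B* **62** 335–354.

Tosh, C. and Hsu, D. (2022). Simple and near-optimal algorithms for hidden stratification and multi-group learning. *International Conference on Machine Learning.* arXiv:2112.12181.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

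Zhang, L., Hsu, D. and Balakrishnan, S. (2026). ShakyPrepend: A multi-group learner with improved sample complexity. arXiv:2603.07319.
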